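# Generic Intervention Covers of Constant Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention cover of a causal graph is a set of experiments that determines every interventional distribution. Minimum covers can have exponential size, even when the degree is bounded and the confounders are binary. We prove that, for confounders with boundedly many states, this growth is due to a set of parameters of measure zero. Suppose that the hidden parents of each observed variable have at most $m$ joint states. Then, on every graph, all interventional probabilities are rational functions of local distributions on at most $20m^2$ variables. It follows that every semi-Markovian graph of bounded in-degree has a generic cover of constant size, however large its C-components are. If the graph is unknown, $\Theta(\log n)$ experiments fixed in advance are necessary and sufficient. With no bound on the in-degree, experiments on at most $3\log_2 m+8$ variables generically determine all causal effects, and this size is optimal up to a constant factor.

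## Introduction

A causal model on $n$ variables with $q$ values each predicts the outcomes of $(q+1)^n$ interventions. The model is useful largely because a few experiments may fix all of these predictions. Kandasamy, Bhattacharyya, and Honavar (2019) asked how few, and called a sufficient set of experiments an *intervention cover*.

They characterized minimum covers in terms of C-components, the sets of variables connected through hidden confounders. Constantly many experiments suffice when the degree and the C-components are bounded. A single large C-component, however, can force exponentially many experiments, some of which manipulate half of the variables at once. We show that this obstruction disappears for almost all models whose confounders have boundedly many states.

### Related Work

Identification with unrestricted confounders is well understood, both from observations (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006) and from given experiments (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). Akbari, Etesami, and Kiyavash (2022) minimize the cost of identifying one effect. For the identification of all effects, the closest works are Kandasamy et al. (2019) and Acharya et al. (2018). The latter learn and test models with $O(\log n)$ experiments. The constant and logarithmic bounds in these two papers require bounded C-components.

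A second line of work restricts the hidden state spaces and permits exceptional parameters (Allman, Matias, and Rhodes 2009). It covers small networks with one hidden variable (Kuroki and Pearl 2014; Allman et al. 2015), one global confounder of a sparse graph (Gordon et al. 2023), and hidden variables with pure children (Gu 2025). These results rely on rank conditions supplied by a special arrangement of the hidden variables. Uniqueness theorems for tensor networks similarly assume injectivity on blocks of sites (Molnár et al. 2018). Parameter counting, in the style of Sontag (2002), needs no special arrangement, but its bounds grow with the total number of parameters.

### Motivation

Bounded C-components are a strong requirement. If each variable is confounded with just two others, the whole system can already form one C-component. A bound on the number of hidden states seen by each variable is a local requirement, comparable to a bound on the in-degree. It is natural to ask whether this local bound is enough.

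Recovering the hidden parameters is not an option, since they need not be identifiable even from all experiments. Rank arguments across narrow cuts are also unavailable, since the confounding graph may be an expander with many short cycles. Our proof uses neither approach and assumes nothing about the shape of the graph.

### Contributions

Let the hidden parents of each observed variable have at most $m$ joint states. The following results hold for every alphabet, including the binary one.

1. **Locality.** On every graph, the local distributions of sets of at most $20m^2$ variables generically determine all interventional distributions (Theorem 2 and Corollary 2.1).
2. **Few experiments.** Every semi-Markovian graph of bounded in-degree has a generic cover whose size is independent of $n$, and this cover can be found in polynomial time (Theorem 3). If the graph and the hidden state spaces are unknown, $O(\log n)$ experiments suffice (Theorem 4).
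3. **Small experiments.** On every graph, known or unknown, the experiments on at most $3\log_2 m+8$ variables form a generic cover (Theorem 5).
4. **Lower bounds.** Without genericity, exponentially many experiments can be needed when $m=8$. The orders $\log n$ and $\log m$ above are optimal (Theorem 6).

## Preliminaries

### Causal Structures and Models

The observed variables are indexed by $V=\{1,\dots,n\}$ and take values in an alphabet $\Sigma$ of size $q\ge2$. A *structure* $G$ consists of a directed acyclic graph on $V$ and a collection of hidden variables. Each hidden variable is a root, has at least one child in $V$, and has a prescribed finite range of size at least two. The structure is *semi-Markovian* if every hidden variable has exactly two children. This is the case considered by Kandasamy et al. (2019).

We write $\mathrm{Pa}(C)$ for the observed parents of members of $C$ that lie outside $C$. In-degrees count observed parents only. Let $\Omega_v$ be the set of joint values of the hidden parents of $v$, which is a single point if $v$ has none. The *load* of $G$ is $\max_v|\Omega_v|$. Throughout, $m\ge2$, every structure has load at most $m$, and

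$$r=20m^2 .$$

Each observed variable has at most $\log_2m$ hidden parents. Hence there are finitely many structures on $V$, up to renaming.

A *model* on $G$ specifies a distribution $\pi_h$ for each hidden variable $h$ and a conditional probability table $\theta_v(x_v\mid x_{\mathrm{Pa}(v)},u_v)$, with $u_v\in\Omega_v$, for each $v\in V$. All entries are positive. The private noise of a variable is part of its table and does not count toward the load.

**Example 1.** The *comb* has treatments $X_1,\dots,X_k$, outcomes $Y_1,\dots,Y_k$, and edges $X_i\to Y_i$. A binary variable $U_i$ confounds $X_i$ and $Y_i$, and a binary variable $Z_i$ confounds $Y_i$ and $Y_{i+1}$. The comb has in-degree one and load at most eight.

### Interventions and Generic Identifiability

For $x\in\Sigma^V$ and $C\subseteq V$, put

$$Q_x(C)=\sum_u\pi(u)\prod_{v\in C}\theta_v(x_v\mid x_{\mathrm{Pa}(v)},u_v),\qquad \pi(u)=\prod_h\pi_h(u_h).$$

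Then $\Pr[x_{V\setminus S}\mid do(x_S)]=Q_x(V\setminus S)$. The *local distribution* $Q_x(C)$ depends on $x$ only through $C\cup\mathrm{Pa}(C)$. An experiment is one intervention $do(x_S)$, and it reveals the exact distribution of $V\setminus S$. Different assignments to $S$ count as different experiments.

An *exceptional set* for a structure is the zero set of a nonzero polynomial in its free parameters. It has measure zero. Once exceptional sets are chosen, the models outside them are called *typical*. A pair of models is *admissible* if one is typical and the other either is typical or has the same structure as the first.

**Definition 1 (Generic cover).** A set of experiments is a *generic cover* of a class of structures if the exceptional sets can be chosen so that every admissible pair from the class that agrees on these experiments agrees on all experiments.

For a single structure, this says that the causal effects of a typical model are identified against every competing model. For an unknown structure, the competitors on other structures must also be typical, as in a faithfulness assumption.

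Fix $x$ and write $f_v(u_v)=\theta_v(x_v\mid x_{\mathrm{Pa}(v)},u_v)$. Then $Q_x(C)$ is a value of the polynomial

$$t(C)=t^G(C)=\sum_u\pi(u)\prod_{v\in C}f_v(u_v).$$

Its variables are the entries of the $f_v$ and all but one entry of each $\pi_h$. These range over an open set as the model varies. For a family $\mathcal D$ of subsets of $V$, let $t_{\mathcal D}=(t(D))_{D\in\mathcal D}$. A *relation* of a tuple is a real polynomial that vanishes identically on it.

**Definition 2 (Uniform rationality).** We call $t(C)$ *uniformly rational in* $\mathcal D$ if every structure $G$ has polynomials $A,B$ such that $A(t^G_{\mathcal D})\not\equiv0$ and

$$A(t^{G'}_{\mathcal D})\,t^{G'}(C)=B(t^{G'}_{\mathcal D})$$

whenever $t^{G'}_{\mathcal D}$ has the same relations as $t^G_{\mathcal D}$. This includes the case $G'=G$.

**Lemma 1.** *Let $t(C)$ be uniformly rational in $\mathcal D$. The exceptional sets can be chosen so that, for every $x$, an admissible pair that agrees on $Q_x(D)$ for all $D\in\mathcal D$ also agrees on $Q_x(C)$.*

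*Proof.* Fix $G$. For each $G'$ such that some relation of $t^{G'}_{\mathcal D}$ fails for $t^G_{\mathcal D}$, choose one such relation. Declare a model on $G$ exceptional if $A$, or one of the chosen polynomials, vanishes at $(Q_x(D))_{D\in\mathcal D}$ for some $x$. These are finitely many nonzero polynomial conditions.

Suppose that two typical models share these values. By construction, neither structure has a relation on $\mathcal D$ that the other lacks. So in any admissible pair sharing the values, both models satisfy $A\cdot Q_x(C)=B$, with the same value of $B$ and the same nonzero value of $A$. □

### C-Component Factorization

Two observed variables are *neighbors* if they share a hidden parent. A *C-component* is a nonempty set that is connected under this relation. Let $\mathrm{Nb}(C)$ be the set of neighbors of $C$ outside $C$. Since the hidden variables are independent, $Q_x(C)$ is the product of $Q_x(C')$ over the maximal C-components $C'$ of $C$.

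We use the following fact of Tian and Pearl (2002).

> **(F)** If $S\supseteq\mathrm{Nb}(C)$ and $S\cap C=\emptyset$, then the experiment $do(x_S)$ determines $Q_x(C)$.

To see this, let $V_i$ consist of the first $i$ vertices of $V\setminus S$ in topological order. The experiment gives each $Q_x(V_i)$ as a marginal. When the $i$th vertex is in $C$, the factorization gives $Q_x(V_i)/Q_x(V_{i-1})=Q_x(C\cap V_i)/Q_x(C\cap V_{i-1})$. The product of these ratios is $Q_x(C)$.

## Local Distributions of Bounded Size

**Overview:** We first show that the local distribution of any large set is a rational function of the local distributions of slightly smaller sets. A cover then only has to reveal the local distributions of sets of size at most $r$. The next two sections use this to bound the number and the size of the experiments.

**Example 2.** Let $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ be a path of binary confounders. Form the matrix with entries $t(C\cup C')$, where $C\in\{\emptyset,\{2\},\{1,2\}\}$ and $C'\in\{\emptyset,\{3\},\{3,4\}\}$. It factors through the middle confounder, so its determinant is zero. This equation gives $t(\{1,2,3,4\})$ whenever $t(\{2,3\})\ne t(\{2\})\,t(\{3\})$.

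The example depends on a narrow cut. Our main theorem gives such an equation for every sufficiently large set in every graph.

**Theorem 2.** *If $|C|>20m^2$, then $t(C)$ is uniformly rational in $\{C\setminus S: S\subseteq C,\ 1\le|S|\le3\}$.*

The proof is in the Appendix.

**Corollary 2.1.** *The exceptional sets can be chosen so that an admissible pair that agrees on $Q_x(C)$ for all $x$ and all $|C|\le r$ agrees on all experiments. If the two models have the same structure, agreement on the C-components of size at most $r$ is enough.*

*Proof.* For each structure, take the union of the finitely many exceptional sets supplied by Lemma 1 and Theorem 2, and induct on $|C|$. The last statement follows from the factorization. □

When there are no directed edges between observed variables, the local distributions are ordinary marginals. Thus the joint distribution of any two-layer latent variable model of load at most $m$, with independent hidden variables, is generically determined by its marginals of order $20m^2$.

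## An Algorithm for Covers of Constant Size

Let $G$ have in-degree at most $d$, and let each hidden variable have at most $c$ children. Each vertex then has at most $\Delta=\lfloor c\log_2m\rfloor$ neighbors. A *demand* is a pair $(C,\nu)$, where $C$ is a C-component of size at most $r$ and $\nu$ is an assignment to $\mathrm{Nb}(C)$. We combine demands by coloring a conflict graph, an idea of Kandasamy et al. (2019).

**Algorithm 1** GenericCover($G$)

1. List all demands.
2. Draw an arc from $(C,\nu)$ to each other demand $(C',\nu')$ for which $\mathrm{Nb}(C')$ meets $C\cup\mathrm{Nb}(C)\cup\mathrm{Pa}(C)$.
3. Repeatedly remove a vertex of minimum degree from the underlying undirected graph. Color the vertices greedily in the reverse order.
4. For each color, return the experiment that makes all the assignments $\nu$ of that color.

**Theorem 3.** *Algorithm 1 returns a generic cover of $G$ of size at most*

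$$1+2r(1+\Delta+d)\,q^{3\Delta r}.$$

*For fixed $c,m,q$, it runs in time polynomial in $n$. In particular, semi-Markovian structures of bounded load and in-degree have generic covers of size $O(1)$.*

*Proof.* Demands of one color have disjoint sets $\mathrm{Nb}(C)$, so Step 4 is well defined. Consider the experiment for the color of $(C,\nu)$. Among the variables of $C\cup\mathrm{Nb}(C)\cup\mathrm{Pa}(C)$, it sets exactly those of $\mathrm{Nb}(C)$. By (F), it determines $Q_x(C)$ for every $x$ that extends $\nu$. By Corollary 2.1, the output is a generic cover.

If $v\in\mathrm{Nb}(C)$, then $C\cup\{v\}$ is the range of a walk of length $2r$ from $v$ in which pauses are allowed. So $v$ is assigned by at most $(\Delta+1)^{2r}q^{\Delta r}\le q^{3\Delta r}$ demands. Every demand therefore has out-degree at most $\kappa=r(1+\Delta+d)q^{3\Delta r}$. Every subgraph has a vertex of degree at most $2\kappa$, and Step 3 uses at most $2\kappa+1$ colors. Counting walks in the same way shows that there are $O(n)$ demands, which gives the running time. □

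The next result allows hidden variables with any number of children, and its experiments do not depend on the graph. It combines Corollary 2.1 with the random covering interventions of Acharya et al. (2018).

**Theorem 4.** *For fixed $d,m,q$, the class of all structures of load at most $m$ and in-degree at most $d$ has a generic cover of size $O(\log n)$.*

*Proof.* Put $\ell=\min\{n,(2d+1)r\}$. Draw $\lceil(q+1)^\ell\,\ell\ln(n(q+1))\rceil$ experiments independently and uniformly from $(\Sigma\cup\{\text{free}\})^V$. By a union bound, with positive probability every pattern on every $\ell$ variables occurs. Fix such a collection.

Given structures $G,G'$, a set $C$ with $|C|\le r$, and an assignment $x$, some experiment leaves $C$ free and sets $\mathrm{Pa}_G(C)\cup\mathrm{Pa}_{G'}(C)$ according to $x$. On either structure, the probability of $x_C$ in this experiment is $Q_x(C)$. Now apply Corollary 2.1. □

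## Covers by Small Interventions

The preceding experiments may manipulate many variables at once. If more experiments are allowed, each can be made very small. No degree bound is needed for this.

**Theorem 5.** *The experiments that set at most $3\log_2m+8$ variables form a generic cover of the class of all structures of load at most $m$.*

*Proof.* Put $j=\lfloor\log_2(2mr)\rfloor+1$, so that $2^j>2mr$ and $j+1\le3\log_2m+8$. Fix a structure and write $\mu(S)=t(V\setminus S)$. Let $F_i=\mathbb R(\mu(S):|S|\le i)$, and let $F$ be the field generated by all the $t(C)$. We use the Jacobian criterion: in characteristic zero, the transcendence degree of a family of polynomials equals the rank of their gradients over the field of rational functions.

*A sparse basis.* Order the subsets of $V$ by $\omega(C)=\sum_{v\in C}2^v$. Let $\mathcal C$ consist of the sets $C$ for which $\nabla t(C)$ is outside the span of the earlier gradients. Then $|\mathcal C|=\operatorname{trdeg}F$. The members of $\mathcal C$ are nonempty, and by Theorem 2 they have size at most $r$.

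The polynomials $t(C)$ with $C\subseteq T$ involve at most $2m|T|$ variables, because the range sizes of the hidden parents of a vertex sum to at most $m$. Hence

$$|\{C\in\mathcal C:C\subseteq T\}|\le2m|T|\qquad(T\subseteq V).\tag{1}$$

*The inclusion matrix $(\mathbf 1[S\subseteq C])_{|S|\le j,\ C\in\mathcal C}$ has independent columns.* We use a bound on null designs (Frankl and Pach 1983). If $\gamma\ne0$ and $\sum_{C\supseteq S}\gamma_C=0$ for all $|S|<i$, then $\gamma$ has at least $2^i$ nonzero entries. Indeed, for $i\ge1$ the support has at least two members. Split it according to a vertex that lies in some but not all of them, and apply induction to both parts.

Suppose that $\gamma\neq0$ is a dependence among the columns. Let $\mathcal C'$ be its support and $T$ the union of $\mathcal C'$. For each $v\in T$, apply the bound with $i=j$ to the restriction of $\gamma$ to the sets containing $v$. This shows that $v$ lies in at least $2^j$ members of $\mathcal C'$. By (1),

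$$2^j|T|\le r|\mathcal C'|\le2mr|T|,$$

a contradiction.

*The field $F$ is algebraic over $F_j$.* For $|S|\le j$, the field $F_j$ contains

$$\delta_S=\sum_{T\subseteq S}(-1)^{|T|}\mu(T)=\sum_u\pi(u)\prod_{v\in S}(f_v-1)\prod_{v\notin S}f_v .$$

For real $\varepsilon\ne0$, the invertible substitution $f_v\mapsto1+\varepsilon^{2^v}f_v$ turns $\delta_S$ into $\sum_{C\supseteq S}\varepsilon^{\omega(C)}t(C)$. Expand the gradient of this sum in the basis $\{\nabla t(D):D\in\mathcal C\}$. Each $\nabla t(C)$ uses only basis elements with $\omega(D)\le\omega(C)$. So the coefficient of $\nabla t(D)$ is $\varepsilon^{\omega(D)}$ times a polynomial in $\varepsilon$ with constant term $\mathbf 1[S\subseteq D]$.

By the previous step, these coefficients form a matrix of rank $|\mathcal C|$ for all but finitely many $\varepsilon$. The substitution preserves transcendence degree, so $\operatorname{trdeg}F_j=\operatorname{trdeg}F$.

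*One more variable removes the finite ambiguity.* Consider the derivation $\mathsf D_v=\sum_{u_v}\partial/\partial f_v(u_v)$. It satisfies

$$\mathsf D_v\mu(S)=\mu(S\cup\{v\})\quad(v\notin S),\qquad \mathsf D_v\mu(S)=0\quad(v\in S).\tag{2}$$

Thus $\mathsf D_vF_j\subseteq F_{j+1}$. Any $g\in F_{j+1}$ is algebraic over $F_j$, and differentiating its minimal equation gives $\mathsf D_vg\in F_{j+1}$. So $F_{j+1}$ contains $\mu(\emptyset)$ and is closed under every $\mathsf D_v$. By (2), $F_{j+1}=F$.

Finally, suppose that a second structure has the same relations among the $\mu(S)$ with $|S|\le j+1$. The resulting isomorphism $F\to F'$ commutes with each $\mathsf D_v$ on $F_j$ by (2). It therefore does so on the algebraic extension $F$, and hence sends every $\mu(S)$ to $\mu'(S)$. So every $t(C)$ is uniformly rational in $\{V\setminus S:|S|\le j+1\}$, and Lemma 1 completes the proof. □

## Lower Bounds

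**Theorem 6.**

*(a) On the comb with $n=2k$ variables, any set of experiments that determines all interventional distributions of every model has size at least $(q+1)^{n/2}$.*

*(b) Let $k=\lfloor\log_2m\rfloor$. There is a semi-Markovian structure of load at most $m$ for which every generic cover has at least $(q+1)^k$ experiments, including one that sets $k$ variables.*

*(c) For $d\ge1$, every generic cover of the class in Theorem 4 has size at least $\log_2n$.*

*Proof.* Consider treatments $X_1,\dots,X_k$, where the only parent of $X_i$ is a binary hidden variable $U_i$. Assume that $\theta_i(\sigma\mid0)\ne\theta_i(\sigma\mid1)$ for all $\sigma\in\Sigma$. By choosing a function $\phi_i$, we can prescribe both of the sums

$$\sum_u\pi_i(u)\theta_i(\sigma\mid u)\phi_i(\sigma,u)\qquad\text{and}\qquad\sum_u\pi_i(u)\phi_i(\sigma,u)$$

for every $\sigma$. Fix an experiment $e$ on the treatments. If $e$ leaves $X_i$ free, make the sums $1$ and $0$. If $e$ sets $X_i=\sigma_i$, make them $0$ and $\mathbf 1[\sigma=\sigma_i]$. Let $\chi:\Sigma\to\mathbb R$ be nonzero with sum zero, and let $\varepsilon>0$ be small.

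For (b), add one outcome $Y$ that is a child of every $X_i$ and every $U_i$. The load is $2^k$. Take a typical model that satisfies our assumption, and add $\varepsilon\chi(y)\prod_i\phi_i(x_i,u_i)$ to the table of $Y$. Experiments that set $Y$ are unaffected. In any other experiment, the change in probability is $\varepsilon\chi(y)$ times a product that contains the first sum for each free treatment and the second sum for each set treatment. So the distribution changes under $e$ and under no other experiment. Every generic cover must therefore contain all $(q+1)^k$ choices of $e$.

For (a), start from a model that satisfies our assumption and in which the $Z_i$ are uniform signs ignored by all tables. Add $\varepsilon\chi(y_i)\phi_i(x_i,u_i)z_{i-1}z_i$ to the table of $Y_i$, where $z_0=z_k=1$. Expand the product defining any interventional probability. A term that uses some but not all of the $k$ new summands contains a random sign to the first power, so it averages to zero. The term that uses all of them is nonzero only under $e$, as before. Again every choice of $e$ is needed.

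For (c), place the construction of (b), with $k=1$, on any ordered pair $(v,v')$, and leave all other variables isolated. Some experiment in the cover must set $v$ and leave $v'$ free. Distinct variables are therefore set in distinct subsets of the cover, which forces at least $\log_2n$ experiments. □

The starting model in (a) can be taken to be a typical model of the structure without the $Z_i$. Hence the requirement in Definition 1 that competitors on other structures be typical cannot be dropped either.

## Summary and Discussion

For generic models with finite-state confounders, the experimental cost of identifying all causal effects is controlled by local quantities, and the size of the C-components does not enter. The comb needs exponentially many experiments if every model must be handled, and constantly many once a set of measure zero is removed. On arbitrary graphs, the number of variables that must be manipulated together is $\Theta(\log m)$ in the worst case.

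These results concern identification from exact distributions. They do not bound the sample size or the time needed to evaluate the rational formulas. They also assume that the hidden variables are independent roots. Reducing a general latent graph to this form can increase the load and change which models are generic. Finally, the constant in Theorem 3 is exponential in $m^2\log m$, whereas the lower bound in Theorem 6(b) is polynomial in $m$. We leave this gap open.

## Appendix: Proof of Theorem 2

We first prove a lemma on multilinear maps. Applied to gradients, it shows that $t(C)$ is determined up to finitely many values. A separate argument then gives uniqueness.

### A Lemma on Multilinear Maps

Let $\Bbbk$ be a field of characteristic zero. Let $E_1,\dots,E_\ell$ be $\Bbbk$-vector spaces of dimension at most $m$, and let $s_1,\dots,s_\ell$ be disjoint tuples of indeterminates. For each $i$, fix a vector $b_i\in E_i$ and a polynomial map $a_i=a_i(s_i)$ whose values span $E_i$.

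Let $L:E_1\times\dots\times E_\ell\to\Bbbk^N$ be multilinear. For $S\subseteq\{1,\dots,\ell\}$, let $w_S$ be the value of $L$ with $a_i$ in the positions $i\in S$ and $b_i$ elsewhere. Spans are taken over $\Bbbk(s_1,\dots,s_\ell)$.

**Lemma 7.** *If $\binom\ell2>(4m+1)N$, then $w_\emptyset\in\operatorname{span}\{w_S:1\le|S|\le2\}$.*

The lemma permits $N$ to be quadratic in $\ell$, while the gradients to which we apply it have length linear in $\ell$. It resembles rank concentration in polynomial identity testing (Agrawal, Saha, and Saxena 2013; Forbes, Ghosh, and Saxena 2018) and the stationarity arguments used for secant varieties (Taveira Blomenhofer and Casarotti 2023). The averaging in Claim 2 follows the pattern of correlation reduction by random conditioning (Montanari 2008; Raghavendra and Tan 2012).

We use the following observation. Suppose that a linear map $\psi$ on $E_j$ and a subspace $W$ are both defined without $s_j$. Then

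$$\psi(a_j)\in W\quad\Longrightarrow\quad\psi(E_j)\subseteq W.\tag{3}$$

Indeed, $W$ is cut out by linear equations that do not involve $s_j$. We may specialize $s_j$ in these equations, and the values of $a_j$ span $E_j$.

Write $J+i$ for $J\cup\{i\}$, and define

$$W(J)=\operatorname{span}\{w_S:S\subseteq J,\ 1\le|S|\le2\}.$$

For $j\notin J$, let $O_j(J)$ be the span of $W(J)$ and of all vectors obtained from $w_{\{j\}}$ and $w_{\{i,j\}}$, $i\in J$, by replacing $a_j$ with an element of $E_j$. Then $W(J+j)\subseteq O_j(J)$, and $O_j(J)$ is defined using only the $s_i$ with $i\in J$.

For distinct $i,j\notin J$, call the triple $(J,i,j)$ *good* if

- (G1) $w_{\{i,j\}}\in W(J+i)+W(J+j)$, and
- (G2) $W(J+i)\cap O_j(J)=W(J)$ and $W(J+j)\cap O_i(J)=W(J)$.

Lemma 7 follows from the next two claims.

**Claim 1.** *If $(J,i,j)$ is good, then $w_\emptyset\in W(J)$.*

*Proof.* Work modulo $W(J)$, which involves neither $s_i$ nor $s_j$. Let $w(e,e')$ be the value of $L$ with $e,e'$ in positions $i,j$ and the vectors $b$ elsewhere.

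By (G2), there is a linear map $P$, defined without $s_j$, that is the identity on $W(J+i)$ and zero on $O_j(J)$. Likewise there is a map $P'$, defined without $s_i$, that is the identity on $W(J+j)$ and zero on $O_i(J)$. By (G1),

$$w(a_i,a_j)=P\,w(a_i,a_j)+P'\,w(a_i,a_j).\tag{4}$$

Moreover, $P$ fixes $w(a_i,b_j)=w_{\{i\}}$, and $P'$ fixes $w(b_i,a_j)=w_{\{j\}}$.

The values of $a_i$ at points that avoid the poles of $P$ still span $E_i$. Write $b_i$ as a finite $\Bbbk$-linear combination of such values, and let $\Lambda_i$ be the same combination of evaluations of $s_i$. Thus $\Lambda_ia_i=b_i$. Define $\Lambda_j$ in the same way, avoiding the poles of $P'$.

Apply the commuting operators $\Lambda_i$ and $\Lambda_j$ to (4). The left side becomes $w(b_i,b_j)$. The first term on the right becomes

$$\Lambda_i\big(P\,w(a_i,b_j)\big)=\Lambda_i\,w(a_i,b_j)=w(b_i,b_j),$$

and by symmetry so does the second. Hence $w(b_i,b_j)=2w(b_i,b_j)$, so $w_\emptyset=0$ modulo $W(J)$. □

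**Claim 2.** *If $\binom\ell2>(4m+1)N$, then a good triple exists.*

*Proof.* For $0\le p\le\ell-2$, choose a uniformly random set $J$ of size $p$ and a uniformly random ordered pair of distinct $i,j\notin J$. Let $\epsilon_p$ be the probability that (G1) fails. Let $\eta_p$ be the probability that the first equality in (G2) fails. The second equality fails with the same probability. For $0\le p\le\ell-1$, let $o_p$ be the expectation of $\dim O_j(J)/W(J)$ over $|J|=p$ and $j\notin J$. We prove three estimates.

First, take a random ordering $v_1,\dots,v_\ell$ of the indices, and list the vectors $w_{\{v_g,v_h\}}$, $g<h$, by increasing $h$. Suppose that (G1) fails for $i=v_g$, $j=v_h$ and $J=\{v_1,\dots,v_h\}\setminus\{i,j\}$. Then this vector is outside the span of its predecessors. That happens at most $N$ times, so

$$\sum_{p=0}^{\ell-2}(p+1)\epsilon_p\le N.\tag{5}$$

Second, choose at most $m$ values of $a_j$ that span $E_j$. The space $O_j(J)/W(J)$ is spanned by the corresponding specializations of the generators of $W(J+j)/W(J)$. Specialization does not increase rank, so

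$$\dim O_j(J)/W(J)\le m\dim W(J+j)/W(J).$$

The dimensions on the right telescope along a random ordering, which gives

$$\sum_{p=0}^{\ell-1}o_p\le mN.\tag{6}$$

Third, $O_j(J+i)$ is spanned by $W(J+i)+O_j(J)$ and the vectors obtained from $w_{\{i,j\}}$ by replacing $a_j$ with elements of $E_j$. These vectors add at most $m$ dimensions. If (G1) holds, they add none: the space $W(J+i)+O_j(J)$ then contains $w_{\{i,j\}}$ and is defined without $s_j$, so (3) applies. Also,

$$\dim\frac{W(J+i)+O_j(J)}{W(J+i)}=\dim\frac{O_j(J)}{O_j(J)\cap W(J+i)}\le\dim\frac{O_j(J)}{W(J)},$$

with strict inequality when the first equality in (G2) fails. Taking expectations,

$$\eta_p\le o_p-o_{p+1}+m\epsilon_p.\tag{7}$$

Multiply (7) by $p+1$ and sum. Summation by parts, together with (5) and (6), gives $\sum_p(p+1)\eta_p\le2mN$. Therefore

$$\sum_{p=0}^{\ell-2}(p+1)(\epsilon_p+2\eta_p)\le(4m+1)N<\binom\ell2=\sum_{p=0}^{\ell-2}(p+1).$$

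So $\epsilon_p+2\eta_p<1$ for some $p$, and a good triple exists. □

### Homogeneous Coordinates

Fix a structure and a set $C$ with $|C|>20m^2$. Choose $v_0\in C$, and put $I=C\setminus\{v_0\}$ and $\ell=|I|\ge20m^2$.

Deleting $v$ from $C$ replaces $f_v$ with the constant function $1$. Lemma 7 needs a replacement that varies over a spanning family. We obtain one by distributing the law of each hidden variable among its children.

For $v\in C$, let $E_v=\mathbb R^{\Omega_v}$. Define the multilinear form

$$\tau(g)=\sum_u\prod_{v\in C}g_v(u_v),$$

where $u$ ranges over the joint values of the hidden parents of $C$. Let $b_v$ be a vector of indeterminates, and let

$$a_v(u_v)=\alpha_v\prod_{h\to v}\alpha_{v,h}(u_h),$$

where the product is over the hidden parents of $v$. The $\alpha_v$ and $\alpha_{v,h}(\cdot)$ are new indeterminates, and they form the tuple $s_v$. The values of $a_v$ include the indicator of every point of $\Omega_v$, so they span $E_v$. For $S\subseteq C$, put

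$$y_S=\tau(a_S,b_{C\setminus S}).$$

**Claim 3.** *The relations of $(y_S)_{S\subseteq C}$ form a homogeneous ideal. A homogeneous polynomial is a relation of $(y_S)_S$ if and only if it is a relation of $(t(C\setminus S))_S$.*

*Proof.* Multiplying $b_{v_0}$ and $\alpha_{v_0}$ by $\lambda$ multiplies every $y_S$ by $\lambda$. This proves the first statement.

Now give all the indeterminates positive real values. Then $\pi(u)=\prod_va_v(u_v)/y_C$ is a product distribution. With $f_v=b_v/a_v$, we have $y_S=y_C\,t(C\setminus S)$ for all $S$. Every positive pair $(\pi,f)$ arises in this way, which proves the second statement. □

### Finitely Many Values

**Claim 4.** *The polynomial $y_\emptyset$ is algebraic over $\mathbb R(y_S:S\subseteq I,\ 1\le|S|\le2)$.*

*Proof.* If $\dim E_v=1$ for some $v\in I$, then $y_\emptyset\, y_{\{v,v'\}}=y_{\{v\}}y_{\{v'\}}$ for any other $v'\in I$, and we are done. So assume that $\dim E_v\ge2$ for all $v\in I$, and label two coordinates of each such space $1$ and $2$.

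Let $\tau_v(g)\in E_v^*$ be the gradient of $\tau$ in its $v$th argument. It is multilinear in the other arguments and does not depend on $g_v$. Extend scalars to $\Bbbk=\mathbb R(b)$, fix $g_{v_0}=b_{v_0}$, and define

$$L(g_I)=\Big(\tau_{v_0}(g),\ \big(g_v(1)\,\tau_v(g),\ g_v(2)\,\tau_v(g)\big)_{v\in I}\Big).$$

This map is multilinear in the $\ell$ arguments $g_I$, and it has $N\le(2\ell+1)m$ coordinates. Since $(4m+1)m\le\frac92m^2\le\frac9{40}\ell$ and $\ell\ge80$,

$$(4m+1)N\le\tfrac9{40}\,\ell(2\ell+1)<\tbinom\ell2 .$$

Write $g^S=(a_S,b_{C\setminus S})$. Lemma 7 provides rational functions $c_S$, for $S\subseteq I$ with $|S|\le2$, such that $c_\emptyset=1$ and $\sum_Sc_SL(g^S_I)=0$.

For $v\in I$, put

$$R_v=\sum_{S\ni v}c_S\,\tau_v(g^S),\qquad R'_v=\sum_{S\not\ni v}c_S\,\tau_v(g^S).$$

The coordinates of $L$ give $a_v(i)R_v+b_v(i)R'_v=0$ for $i=1,2$. The determinant $a_v(1)b_v(2)-a_v(2)b_v(1)$ is nonzero, so $R_v=R'_v=0$. We also have $\sum_Sc_S\,\tau_{v_0}(g^S)=0$. By the chain rule,

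$$\sum_Sc_S\,\mathrm dy_S=\sum_{v\in I}\big(\langle R_v,\mathrm da_v\rangle+\langle R'_v,\mathrm db_v\rangle\big)+\Big\langle\sum_Sc_S\,\tau_{v_0}(g^S),\ \mathrm db_{v_0}\Big\rangle=0 .$$

Since $c_\emptyset=1$, the Jacobian criterion proves the claim. □

### Uniqueness

Let $y'_S$ be defined in the same way from a second structure $G'$, which may equal $G$. Assume that the tuples $(t(C\setminus S))_{1\le|S|\le3}$ of the two structures have the same relations. By Claim 3, the assignment $y'_S\mapsto y_S$ defines an isomorphism

$$\iota:\ K'=\mathbb R(y'_S:1\le|S|\le3)\ \longrightarrow\ K=\mathbb R(y_S:1\le|S|\le3).$$

By Claim 4, $\iota$ extends to an embedding of $K'(y'_\emptyset)$ into an algebraic closure of $\mathbb R(b,s)$.

**Claim 5.** *Every such extension sends $y'_\emptyset$ to $y_\emptyset$.*

*Proof.* Let $\xi$ be the image of $y'_\emptyset$. Choose a maximal algebraically independent subfamily $y'_{\mathcal B}$ of $\{y'_S:S\subseteq I,\ 1\le|S|\le2\}$. By Claim 4, the relations of $(y'_\emptyset,y'_{\mathcal B})$ are generated by one irreducible polynomial $\Phi$, which involves the first variable. By Claim 3, $\Phi$ is homogeneous. Write $\Phi_S$ for its partial derivatives, where $S\in\mathcal B\cup\{\emptyset\}$. Then $\Phi_\emptyset(y'_\emptyset,y'_{\mathcal B})\ne0$, because $\Phi_\emptyset$ is nonzero and has smaller degree than $\Phi$.

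Replacing $b'_{v_0}$ with $b'_{v_0}+\lambda a'_{v_0}$ turns $y'_S$ into $y'_S+\lambda y'_{S+v_0}$ for every $S\subseteq I$. Make this replacement in the identity $\Phi(y'_\emptyset,y'_{\mathcal B})=0$, differentiate at $\lambda=0$, and apply the embedding. Since $1\le|S+v_0|\le3$, we obtain

$$\sum_{S\in\mathcal B\cup\{\emptyset\}}\Phi_S(\xi,y_{\mathcal B})\,y_{S+v_0}=0.$$

This says that $\psi(a_{v_0})=0$ for the linear functional

$$\psi(e)=\sum_{S\in\mathcal B\cup\{\emptyset\}}\Phi_S(\xi,y_{\mathcal B})\,\tau(a_S,b_{I\setminus S},e).$$

Let $K_0$ be the field generated over $\mathbb R$ by all the indeterminates other than $s_{v_0}$. It contains $y_{\mathcal B}$, so $\xi$ is algebraic over $K_0$. The coefficients of $\psi$ lie in $K_0(\xi)$, and the indeterminates $s_{v_0}$ remain algebraically independent over this field. As in (3), it follows that $\psi=0$. In particular $\psi(b_{v_0})=0$, that is,

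$$\Phi_\emptyset(\xi,y_{\mathcal B})\,y_\emptyset+\sum_{S\in\mathcal B}\Phi_S(\xi,y_{\mathcal B})\,y_S=0.$$

On the other hand, $\Phi(\xi,y_{\mathcal B})=0$, so Euler's identity for homogeneous polynomials gives

$$\Phi_\emptyset(\xi,y_{\mathcal B})\,\xi+\sum_{S\in\mathcal B}\Phi_S(\xi,y_{\mathcal B})\,y_S=0.$$

Subtracting, and using $\Phi_\emptyset(\xi,y_{\mathcal B})\ne0$, we get $\xi=y_\emptyset$. □

*Proof of Theorem 2.* Apply Claim 5 with $G'=G$. It shows that $y_\emptyset$ has no conjugate over $K$ other than itself. Since the characteristic is zero, $y_\emptyset\in K$. Thus $A(y)\,y_\emptyset=B(y)$ for some polynomials $A,B$ in the $y_S$ with $1\le|S|\le3$, where $A(y)\ne0$.

By Claim 3, we may pass to homogeneous components and assume that this identity is homogeneous. Claim 3 then transfers both the identity and the nonvanishing of $A$ to the polynomials $t^G(C\setminus S)$.

For any $G'$ with the same relations, Claim 5 gives $A(y')\,y'_\emptyset=B(y')$, and Claim 3 transfers this identity to $t^{G'}$. Hence $t(C)$ is uniformly rational in the stated family. □
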